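\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[toc,page]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\res}{\mathsf{r}}
\newcommand{\dv}{\operatorname{div}}

\title{Adjusting for protocol-mandated rescue treatment without positivity:\\ identification when the disease follows a diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Many trial protocols require rescue medication at the first visit at which a patient's condition crosses a threshold. Positivity then fails completely, and the outcome without rescue is usually held to be identifiable only by extrapolation. We show that it is identified when the disease evolves in continuous time as a diffusion. We assume that the full disease state is measured without error at the visits, and that it follows a smooth, non-degenerate diffusion, reflected in a smooth bounded domain, whose coefficients do not change with time between two consecutive visits. The state may have any dimension. No parametric form, analyticity or reversibility is assumed, and the coefficients are unknown on both sides of the threshold. Our main theorem states that the transition probabilities of such a process over one time interval, from any open set of starting points, determine those from all starting points. It follows that the mean of any bounded function of the visit states is identified under every rescue regime that acts at the visits. This covers the hypothetical estimand and, once its cross-world assumptions have been specified, the balanced estimand. Maximum likelihood over a class of coefficients with prescribed bounds on all derivatives estimates these means at rate $n^{-1/2+\epsilon}$, for every $\epsilon>0$ and every true model in the class.

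\noindent\emph{Keywords}: Intercurrent events, Treatment switching, Positivity, Causal inference, Diffusion processes, Inverse problems

\section{Introduction}

The ICH E9(R1) addendum (International Council for Harmonisation, 2019 \cite{ich}) asks trialists to state how their estimand deals with rescue medication. The `hypothetical' estimand removes rescue altogether. Michiels et al.\ (2021 \cite{michiels}) pointed out that it can require strong extrapolation, and introduced the `balanced' estimand, under which each patient on active treatment is rescued as he or she would have been on control. Weighting estimators of both estimands need positivity: the decision taken under the target regime must be possible in the trial, given the patient's history (Olarte Parra et al., 2023 \cite{olarte}). This fails when the protocol prescribes rescue, for instance as soon as fasting plasma glucose exceeds a limit. No patient above the limit is then left unrescued, and no patient below it is rescued.

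One response is to choose an intervention with better support in the data (Rytgaard et al., 2026 \cite{rytgaard}). Another is to report bounds. Tamano (2026 \cite{tamano}) derived sharp bounds on the no-rescue mean under deterministic rescue, and showed that without further assumptions the data say nothing about the unrescued outcomes of patients who cross the threshold. For a single decision, Eckles et al.\ (2020 \cite{eckles}) obtain identification from exogenous measurement error with a known distribution.

In this paper, we use a different source of information. Rescue is decided at visits, whereas the disease evolves continuously. A patient who crosses the threshold between two visits therefore spends some time beyond it without rescue. This excursion is not observed, but it affects the next measurement. We prove that these effects determine the unrescued transition probabilities from every state, provided the disease state is a smooth non-degenerate diffusion, reflected in a bounded domain and time-homogeneous between visits (Theorem \ref{thm:id}). The same holds for the effect of rescue in states where it is never started. We then show that the dependence on the observed transition probabilities is almost Lipschitz (Theorem \ref{thm:stab}), so that maximum likelihood converges at almost the parametric rate (Theorem \ref{thm:rate}). This deals with any fixed number of decision times, whereas Michiels et al.\ treated one.

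Identification of a diffusion from observations at a fixed lag has a long history. Hansen and Scheinkman (1995 \cite{hs}) based moment conditions on the fact that the generator commutes with the transition operator, and we start from the same fact. Gobet et al.\ (2004 \cite{ghr}) and Nickl (2024 \cite{nickl}) obtained rates for scalar and for multivariate reversible diffusions. These works observe transitions from the whole state space. In the literature on inverse problems, local data have been used when all lags are available (Krupchyk et al., 2008 \cite{kkl}) or when the coefficient is known on part of the space (Bouchouev and Isakov, 1997 \cite{bi}). A trial offers one lag per interval and no known coefficients. We are not aware of an earlier identification result for this case, even in one dimension.

\section{Setting}

We observe $n$ independent patients in each randomised arm $r\in\{0,1\}$, and suppress $r$ where possible. Let $\bfC$ denote the baseline data and $L_k$ the disease state at visit times $t_1<\dots<t_{K+1}$. The state takes values in $M$, the closure of a bounded connected open subset of $\mathbb R^d$ with smooth boundary. The outcome is $Y=\psi(\bfC,L_1,\dots,L_{K+1})$ for a known bounded function $\psi$, for example the change from baseline in one component of the state. Rescue can start at visits $1,\dots,K$ and is not withdrawn. Its starting visit is $T$, with $T=K+1$ for patients who are never rescued. During interval $k$, from $t_k$ to $t_{k+1}$, a patient has rescue status $j_k(T)=T$ if $T\le k$ and $j_k(T)=0$ otherwise.

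\subsection{Disease process}

By a \emph{generator} we mean an operator
\begin{equation}
\G f=\dv(a\nabla f)+b\cdot\nabla f,\qquad \mathbf n\cdot a\nabla f=0\ \text{ on }\partial M, \label{eq:gen}
\end{equation}
where $a$ is a symmetric positive definite matrix field, $b$ is a vector field, both are in $C^\infty(M)$, and $\mathbf n$ is the outer normal. It defines a reflected diffusion with transition operators $P_t=e^{t\G}$ and transition densities $p_t(x,y)$. A \emph{regime} $g=(g_1,\dots,g_K)$ starts rescue at visit $k$, if it has not started yet, with probability $g_k(\bfC,L_1,\dots,L_k)$.

\begin{assumption}\label{as:1}
For each arm, interval $k$ and status $j$ there is a generator with the following property. Under every regime, and given $\bfC,L_1,\dots,L_k$ and the rescue decisions up to visit $k$, the state $L_{k+1}$ of a patient with status $j$ has density $p_{kj}(L_k,\cdot)$. Here $p_{kj}$ is the transition density of that generator at lag $t_{k+1}-t_k$. In addition, $L_1$ has a density that is bounded away from zero on $M$.
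\end{assumption}

The generators for different arms, intervals and rescue times need not be related, and the visits need not be equally spaced.

\begin{assumption}\label{as:2}
In the trial, $T$ is the first visit $k\le K$ with $L_k\in B_k$, where the measurable sets $B_k$ and $M\setminus B_k$ both contain a ball. All states $L_1,\dots,L_{K+1}$ are recorded.
\end{assumption}

\subsection{Estimands}

By the g-formula (Robins, 1986 \cite{robins}), the mean outcome in arm $r$ under regime $g$ is $\mu_r(g)=E\{V_g(\bfC,L_1)\mid R=r\}$. Here $R$ is the randomised arm and, with $g_{K+1}=1$,
\begin{equation}
V_g(c,l_1)=\sum_{\tau=1}^{K+1}\int \psi\; g_\tau\prod_{k<\tau}(1-g_k)\prod_{k=1}^K p_{k,j_k(\tau)}(l_k,l_{k+1})\,dl_2\cdots dl_{K+1}. \label{eq:g}
\end{equation}
The hypothetical estimand is $\mu_1(0)-\mu_0(0)$. The balanced estimand is $E(Y^{1T^0})-E(Y^0)$, where $Y^{1T^0}$ is the outcome on active treatment with rescue at the time $T^0$ at which it would start on control. Suppose that the transition densities of Assumption \ref{as:1} still apply when rescue is started at $T^0$. This is the analogue, for several visits, of the cross-world ignorability assumption in \cite{michiels}. Then $E(Y^{1T^0})=\mu_1(g)$, where $g_k$ is the hazard of $T^0$ given the history on active treatment. As in \cite{michiels}, this hazard has to come from a sensitivity model.

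Formula (\ref{eq:g}) involves $p_{k0}(x,\cdot)$ for $x\in B_k$ and $p_{kk}(x,\cdot)$ for $x\notin B_k$. Under Assumption \ref{as:2}, the trial contains no such transitions.

\section{Identification}

A toy example shows why the missing transitions may nevertheless be recoverable. Suppose that unrescued patients progress from mild to moderate disease at rate $\alpha>0$ and from moderate to severe disease at rate $\beta$, and that everyone who is no longer mild at a visit is rescued. After an interval of length $h$, a mild patient is mild or moderate with respective probabilities
\[
e^{-\alpha h}\qquad\text{and}\qquad\int_0^h\alpha e^{-\alpha s}e^{-\beta(h-s)}\,ds .
\]
The first determines $\alpha$, and the second is strictly decreasing in $\beta$. Hence the unrescued prognosis of moderate patients is identified. Our main result extends this to diffusions, where the unknowns are functions and patients can move in all directions.

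\begin{theorem}\label{thm:id}
Let $\G$ and $\G'$ be generators of the form (\ref{eq:gen}), with transition densities $p$ and $p'$ at the same lag $h>0$. Let $A\subset M$ be non-empty and open. If $p=p'$ on $A\times M$, then $p=p'$ on $M\times M$.
\end{theorem}

\begin{corollary}\label{cor}
Under Assumptions \ref{as:1} and \ref{as:2}, $\mu_r(g)$ is identified for each arm $r$ and every regime $g$.
\end{corollary}

Indeed, transition densities are continuous and strictly positive on $M\times M$. By induction on $k$, each status $j\in\{0,\dots,k\}$ therefore has positive probability in interval $k$, and given that status the density of $L_k$ is bounded away from zero on some ball $A_{kj}$. The data identify $p_{kj}$ on $A_{kj}\times M$, and Theorem \ref{thm:id} supplies the remainder of (\ref{eq:g}).

The proof of Theorem \ref{thm:id} is in appendix \ref{app:id}. It starts by equating the backward and forward Kolmogorov equations:
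\begin{equation}
\G_x\,p(x,y)=\G^\dagger_y\,p(x,y), \label{eq:comm}
\end{equation}
where $\G^\dagger q=\dv(a\nabla q-bq)$ and subscripts indicate the variable acted on. If $\G$ were known on $A$, this would be a linear equation for its coefficients at every $y$. With a single lag, however, $\G$ need not be identified anywhere. For example, adding a rotation with angular speed $2\pi/h$ to reflected Brownian motion on a disc leaves $P_h$ unchanged; this is the aliasing problem (Phillips, 1973 \cite{phillips}).

We therefore study all generators $\G'$ that satisfy (\ref{eq:comm}) on $A\times M$. We show that the waves generated by such a $\G'$ must conserve frequency as measured by $\G$. This forces the repeated commutators of $\G'$ with $\G$ into a finite-dimensional space. From this we deduce that $P_h-P'_h$ maps into the range of $P'_\tau$ for some $\tau>0$, and a non-zero function in that range cannot vanish on $A$.

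The measurement that triggers rescue is essential for this result. A diffeomorphism of $M$ that is the identity on $A$ will in general change $p$, while leaving its restriction to $A\times A$ intact.

\section{Maximum likelihood estimator}

Identification by unique continuation often yields only logarithmic rates of convergence. Here the rate is much better. Fix $\kappa_0>0$ and finite constants $R_0,R_1,\dots$, and let $\Theta$ be the set of generators with $a\succeq\kappa_0 I$ and $\|(a,b)\|_{C^l}\le R_l$ for all $l$. It is compact in $C^\infty$. The $R_l$ may grow arbitrarily fast, so every generator belongs to some such set.

\begin{theorem}\label{thm:stab}
Fix $\G\in\Theta$, $h>0$, a non-empty open set $A\subset M$ and $\delta\in(0,1)$. There is a constant $C$ such that, for all $\G'\in\Theta$, the transition densities at lag $h$ satisfy
\[
\sup_{M\times M}|p'-p|\le C\,\|p'-p\|_{L^1(A\times M)}^{1-\delta}.
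\]
\end{theorem}

This suggests the following procedure, applied within each arm. It uses the usual likelihood for panel data (Kalbfleisch and Lawless, 1985 \cite{kl}).
\begin{enumerate}
\item For each interval $k$ and status $j$, collect the pairs $(L_k,L_{k+1})$ of the patients with that status.
\item Maximise the product of their transition densities over $\Theta$. Let $\hat p_{kj}$ be the transition density, on all of $M\times M$, of any maximiser.
\item Substitute the $\hat p_{kj}$ in (\ref{eq:g}) to obtain $\hat V_g$.
\item Estimate $\mu_r(g)$ by $\hat\mu_r(g)=n^{-1}\sum_{i=1}^n\hat V_g(\bfC_i,L_{i1})$.
\end{enumerate}

\begin{theorem}\label{thm:rate}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold, with fixed true generators in $\Theta$. For every $\epsilon>0$,
\[
\sup_g\|\hat V_g-V_g\|_\infty=O_p(n^{-1/2+\epsilon}),
\]
and $\hat\mu_r(g)-\mu_r(g)=O_p(n^{-1/2+\epsilon})$ for every regime $g$.
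\end{theorem}

Both theorems are proved in appendix \ref{app:est}. They do not require that aliasing be absent.

\section{Discussion}

We have shown that, for the diffusions considered here, a protocol that determines rescue exactly does not prevent nonparametric identification of what other rescue regimes would have achieved. The loss in rate of convergence is smaller than any power of the sample size.

Assumption \ref{as:1} takes the place of positivity, and it is substantive. The state must be complete and free of measurement error, every direction must be subject to noise, and the dynamics must be constant between consecutive visits. Our proofs do not cover latent states, jumps, unbounded state spaces or regimes that act between visits. Identity (\ref{eq:comm}) does restrict the observed transitions, so that the assumption can in principle be checked. For the balanced estimand, the cross-world assumptions remain necessary and untestable.

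The rate in Theorem \ref{thm:rate} holds at each true model. We have not shown that it is uniform over $\Theta$, nor that the estimator is asymptotically normal. The constants may be very large when excursions beyond the threshold are rare or shallow. Confidence intervals, efficient computation and finite-sample performance remain to be studied before the method can be recommended for trials of ordinary size.

\begin{appendices}

\section{Identification}\label{app:id}

\subsection{Preliminaries}

Fix $\G$ and $h$, and write $P=P_h$ and $p=p_h$. After shrinking $A$, we may take it to be a ball whose closure lies in the interior of $M$. We write $\|\cdot\|$ for the norm of complex $L^2(M)$ and for the operator norm. Constants $C$ may change from line to line.

We use the following standard facts of elliptic and parabolic theory. The adjoint $\G^*$ acts as $\G^\dagger$ on
\[
\operatorname{dom}\G^*=\{q\in H^2(M):\mathcal Bq=0\},\qquad \mathcal Bq=\mathbf n\cdot(a\nabla q-bq)|_{\partial M},
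\]
and its graph norm is equivalent to the $H^2$ norm. The space $\X=\bigcap_l\operatorname{dom}(\G^*)^l$ is a core for $\G^*$. It is closed in $C^\infty(M)$, and the graph norms induce on it the $C^\infty$ topology. The semigroup is analytic, so $P_t$ is injective and $\|P_t^*\|_{L^2\to H^2}\le C/t$ for $t\le h$. The density $p$ is smooth and strictly positive on $M\times M$. Over $\Theta$ it depends continuously on the generator, is bounded in every $C^l$, and is bounded away from zero.

Since the drift has order one, there are constants $c_0,c_1$ such that the closed numerical range of $N=c_0-\G$ lies in the parabolic region
\[
\Pi=\{w\in\mathbb C:(\operatorname{Im}w)^2<c_1(\operatorname{Re}w-1)\}.
\]
We rely on two published results.

\emph{Functional calculus} (Crouzeix, 2004 \cite{crouzeix}; see also \cite[chapter 7]{haase}). For bounded holomorphic $F$ on $\Pi$, the holomorphic functional calculus satisfies
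\begin{equation}
\|F(N)\|\le C\sup_\Pi|F|, \label{eq:fc}
\end{equation}
with an absolute constant $C$.

\emph{Interpolation inequality} (Lebeau and Robbiano, 1995 \cite{lr95}; see \cite{lr97,lu} for the reflecting boundary condition). There are $C$ and $\vartheta\in(0,1)$ with the following property. If $U\in H^2((0,3)\times M)$ solves $\partial_s^2U=NU$, satisfies the boundary condition in (\ref{eq:gen}) and has $U(0,\cdot)=0$, then
\begin{equation}
\|U\|_{H^1((1,2)\times M)}\le C\,\|U\|_{H^1((0,3)\times M)}^{1-\vartheta}\,\|\partial_sU(0,\cdot)\|_{L^2(A)}^{\vartheta}. \label{eq:lr}
\end{equation}
The Carleman estimates behind (\ref{eq:lr}) are unaffected by lower order terms, and the constants can be taken uniform over compact sets of generators.

As $N$ need not be self-adjoint, we replace spectral projections by entire cut-off functions. Let $\Phi$ be the entire extension of the standard normal distribution function. For $m,\kappa>0$ and $\lambda\ge1$, put
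\[
\chi_+(w)=\Phi\Big(\frac{w-m\lambda}{\sqrt{\kappa\lambda}}\Big),\qquad \chi_-=1-\chi_+ .
\]
Write the argument of $\Phi$ as $u+iv$. On $\Pi$ we have $v^2\le C(1+|u|)$, and for $u\le0$ we have $|\Phi(u+iv)|\le e^{(v^2-u^2)/2}$. Thus $|\chi_+|\le Ce^{-u^2/4}$ where $u\le0$, and $|\chi_-|\le Ce^{-u^2/4}$ where $u\ge0$. Maximising over $u$ gives, for $w\in\Pi$ and $s\ge0$,
\begin{equation}
|\chi_+(w)e^{-sw}|\le Ce^{(-sm+\kappa s^2)\lambda},\qquad
|\chi_-(w)e^{sw}|\le Ce^{(sm+\kappa s^2)\lambda}. \label{eq:cut}
\end{equation}
The constant does not depend on $\lambda$. In particular, the operators $\chi_\pm(N)$ are bounded uniformly in $\lambda$.

\subsection{Observation at a single time}

Inequalities of the next type are known in control theory (Phung and Wang, 2013 \cite{pw}; see also L\'eautaud, 2010 \cite{leautaud}). We need an exponent arbitrarily close to one.

\begin{lemma}\label{lem:obs}
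For every $h>0$, ball $A$ and $\delta\in(0,1)$, there is a constant $C$ such that
\[
\|P_hf\|\le C\,\|P_hf\|_{L^2(A)}^{1-\delta}\,\|f\|^\delta\qquad\text{for all }f\in L^2(M).
\]
The constant is uniform over compact sets of generators.
\end{lemma}

\begin{proof}
Let $\|f\|=1$ and $\eta=\|e^{-hN}f\|\in(0,e^{-h}]$. For $0<\tau\le h/2$,
\[
e^{-(h-\tau)N}f=(\chi_-e^{\tau w})(N)\,e^{-hN}f+(\chi_+e^{-(h-\tau)w})(N)f .
\]
Take $m=1$, $\kappa=1/(2h)$ and $\lambda=(4/h)\log(1/\eta)$. By (\ref{eq:fc}) and (\ref{eq:cut}),
\[
\|e^{-(h-\tau)N}f\|\le C(e^{2\tau\lambda}\eta+e^{-h\lambda/4})\le C\eta^{1-8\tau/h}.
\]
Let $U(s)=(F_se^{-hw})(N)f$, where $F_s(w)=\sinh(s\sqrt w)/\sqrt w$. Then (\ref{eq:lr}) applies, with $\partial_sU(0)=e^{-hN}f$. For $0\le s\le3$, the functions $wF_se^{-\tau w}$ and $(\partial_sF_s)e^{-\tau w}$ are uniformly bounded on $\Pi$. Hence $\|U\|_{H^1((0,3)\times M)}\le C_\tau\eta^{1-8\tau/h}$. Also $|F_s|\ge s/\sqrt2$ on $\Pi$, because $\operatorname{Re}\sqrt w\ge|\sqrt w|/\sqrt2$. Applying (\ref{eq:fc}) to $1/F_s$ gives $\eta\le C\|U(s)\|$ for $1\le s\le2$. Therefore
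\[
\eta^{\vartheta+(1-\vartheta)8\tau/h}\le C_\tau\|e^{-hN}f\|_{L^2(A)}^\vartheta .
\]
Take $\tau$ small, and recall that $e^{-hN}=e^{-c_0h}P_h$.
\end{proof}

\subsection{Operators compatible with the observed transitions}

Consider all differential expressions $D=\dv(a'\nabla)+b'\cdot\nabla$ with smooth real coefficients and $a'$ symmetric, not necessarily positive. These are exactly the real operators of order at most two with $D1=0$. Write $\|D\|_{C^l}=\|(a',b')\|_{C^l}$, and define
\[
\res(D)=(D_xp-D_y^\dagger p)|_{\bar A\times M},\qquad \D=\{D:\res(D)=0\}.
\]
By (\ref{eq:comm}), $\G\in\D$. Integrating $\res(D)=0$ against a test function in $x$ gives
\begin{equation}
D^\dagger P^*u=P^*D^\dagger u\qquad(D\in\D,\ u\in C_c^\infty(A)). \label{eq:int}
\end{equation}

\begin{lemma}\label{lem:alg}
\begin{enumerate}
\item[(a)] The space $P^*C_c^\infty(A)$ is dense in $\X$.
\item[(b)] If $D\in\D$, then $D^\dagger\X\subset\X$. If moreover $a'$ is positive definite, the generator $\G'$ with expression $D$ satisfies $\operatorname{dom}\G'^*=\operatorname{dom}\G^*$.
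\item[(c)] The space $\D$ is finite-dimensional. There are $l_0$ and $C$ such that, for every $D$,
\[
\operatorname{dist}_{C^1}(D,\D)\le C\|\res(D)\|_{C^{l_0}} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A continuous functional on $\X$ has the form $q\mapsto\langle(N^*)^lq,f\rangle$ with $f\in L^2$. If it vanishes on $P^*C_c^\infty(A)$, then $N^lPf=P_{h/2}(N^lP_{h/2}f)$ vanishes on $A$. By Lemma \ref{lem:obs} it vanishes everywhere, so $f=0$.

(b) The inclusion follows from (\ref{eq:int}), part (a) and the closedness of $\X$.

Near a boundary point, take normal coordinates $(z,\rho)$ for the metric $a^{-1}$, with $\rho$ the distance to the boundary. The principal part of $\G^\dagger$ is then $\partial_\rho^2$ plus a tangential operator, and $\mathcal B$ is a non-zero multiple of $\partial_\rho-\beta(z)$ for a smooth $\beta$. The conditions $\mathcal B(\G^\dagger)^lq=0$ that define $\X$ express each odd normal derivative on the boundary in terms of lower ones. By Borel's lemma, the even normal derivatives of $q\in\X$ can therefore be prescribed freely.

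Take $q\in\X$ with $q=0$ and $q_{\rho\rho}=\phi(z)$ at $\rho=0$. There $q_\rho=0$, and $q_{\rho\rho\rho}$ is a fixed smooth function times $\phi$. The equation $\mathcal BD^\dagger q=0$ thus reads $2a'^{\rho z}\cdot\nabla_z\phi+c(z)\phi=0$. As $\phi$ is arbitrary, $a'^{\rho z}=0$ on the boundary. Consequently the boundary operator $\mathcal B'$ of $\G'^*$ equals a non-zero multiple of $\mathcal B$ plus multiplication by a function $\beta'$. For $q=P^*u$ with $u\in C_c^\infty(A)$, we have by (\ref{eq:int}) and $P1=1$ that
\[
\int_{\partial M}\beta'q=\int_{\partial M}\mathcal B'q=\int_MD^\dagger q=\int_MD^\dagger u=0 .
\]
By (a) this extends to all $q\in\X$. Their boundary values are arbitrary, so $\beta'=0$ and the domains agree.

(c) We first show that, for every $l$,
\begin{equation}
\|D\|_{C^l}\le C_l\big(\|\res(D)\|_{C^{l+d+3}}+\|D\|_{C^1}\big). \label{eq:apriori}
\end{equation}
For fixed $u_i\in C_c^\infty(A)$ and $q_i=P^*u_i$,
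\begin{equation}
D^\dagger q_i(y)=\int u_i(x)\{D_xp(x,y)-\res(D)(x,y)\}\,dx . \label{eq:sys}
\end{equation}
The $C^{l+d+3}$ norm of this function is bounded by the right side of (\ref{eq:apriori}). We regard (\ref{eq:sys}) as a square linear system for the coefficients of $D^\dagger$, whose matrix consists of the derivatives of the $q_i$ of order at most two. At an interior point these derivatives are unrestricted on $\X$. By (a), we can thus choose the $q_i$ so that the determinant does not vanish nearby.

Near a boundary point, put $\tilde q=e^{-\beta\rho}q$. For $q\in\X$, the first two boundary conditions state that, at $\rho=0$,
\[
\tilde q_\rho=0,\qquad \tilde q_{\rho\rho\rho}=\ell(\tilde q,\tilde q_z,\tilde q_{zz},\tilde q_{\rho\rho}),
\]
where $\ell$ is linear with coefficients that are smooth in $z$. By Taylor's formula, the functions
\begin{gather*}
\tilde q,\qquad\tilde q_z,\qquad\tilde q_{zz},\qquad\rho^{-1}\tilde q_\rho,\qquad\rho^{-1}\tilde q_{z\rho},\\
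\rho^{-2}\Big\{\tilde q_{\rho\rho}-\rho^{-1}\tilde q_\rho-\tfrac{\rho}{2}\,\ell(\tilde q,\tilde q_z,\tilde q_{zz},\rho^{-1}\tilde q_\rho)\Big\}
\end{gather*}
are smooth up to the boundary. At $\rho=0$ they equal $\tilde q,\tilde q_z,\tilde q_{zz},\tilde q_{\rho\rho},\tilde q_{z\rho\rho}$, and $\tilde q_{\rho\rho\rho\rho}/3$ plus a combination of the preceding entries. These values are unrestricted on $\X$. The list arises from the derivatives of $\tilde q$ of order at most two by a triangular transformation with determinant $\rho^{-(d+2)}$. By (a), we can therefore choose the $q_i$ so that the determinant of (\ref{eq:sys}) is locally $\rho^{d+2}$ times a non-vanishing smooth function.

Division by $\rho^{d+2}$ loses at most $d+2$ derivatives, and passing from the coefficients of $D^\dagger$ to $(a',b')$ loses one more. Cramer's rule and a finite cover of $M$ give (\ref{eq:apriori}).

On $\D$, (\ref{eq:apriori}) and the Arzel\`a--Ascoli theorem show that the $C^1$ unit ball is compact, so $\D$ is finite-dimensional. Suppose the distance bound failed for every $l_0$ and $C$. Then there would be $D_l$ with $\operatorname{dist}_{C^1}(D_l,\D)=1$, $\|D_l\|_{C^1}\le2$ and $\|\res(D_l)\|_{C^l}\le1/l$. By (\ref{eq:apriori}), a subsequence would converge in $C^\infty$ to an element of $\D$, a contradiction.
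\end{proof}

\subsection{Conservation of frequency}

The next lemma is the main step.

\begin{lemma}\label{lem:wave}
If $D\in\D$, then $[\G,D]=\G D-D\G\in\D$.
\end{lemma}

\begin{proof}
The commutator annihilates constants. Since operators in $x$ commute with operators in $y$, it also satisfies $[\G,D]_xp=[\G,D]_y^\dagger p$ on $A\times M$. It remains to show that its order is at most two. Replacing $D$ by $\G+\varepsilon D$ with $\varepsilon$ small, we may assume that $D$ is the expression of a generator $\G'$. Let $H(y,\xi)=\xi^\top a(y)\xi$ and $H'(y,\xi)=\xi^\top a'(y)\xi$. We must prove that the Poisson bracket $\{H,H'\}$ vanishes.

\emph{Step 1: an inequality for the wave equation of $\G'$.} Let $W(t)f$ solve $\partial_t^2v=\G'v$ with initial data $(f,0)$. The operators $W(t)$ are bounded on $L^2$, by (\ref{eq:fc}) for $\G'$. Let $f\in\operatorname{dom}\G'$ and $u\in C_c^\infty(A)$. By Lemma \ref{lem:alg}(b) and (\ref{eq:int}),
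\[
\partial_t^2\langle PW(t)f,u\rangle=\langle W(t)f,\G'^*P^*u\rangle=\langle PW(t)f,D^\dagger u\rangle .
\]
So $PW(t)f$ solves the same wave equation inside $A$, with initial data $(Pf,0)$. Take a smaller concentric ball $A'$, and $\zeta\in C_c^\infty(A)$ equal to one near its closure. By finite speed of propagation, $PW(t)f=W(t)(\zeta Pf)$ on $A'$ for $|t|\le t_0$, where $t_0>0$ does not depend on $f$. Hence $\|PW(t)f\|_{L^2(A')}\le C\|Pf\|$. By Lemma \ref{lem:obs} and density, for every $\delta\in(0,1)$,
\begin{equation}
\|PW(t)f\|\le C_\delta\|Pf\|^{1-\delta}\|f\|^\delta\qquad(f\in L^2,\ |t|\le t_0). \label{eq:wave}
\end{equation}

\emph{Step 2: cut-offs act on quasimodes.} Call a bounded family $f_\lambda$ a quasimode of level $\mu>0$ if $\|(N-\mu\lambda)f_\lambda\|=o(\lambda)$ as $\lambda\to\infty$. For $m\ne\mu$ and fixed $\kappa$, the quotient
\[
\frac{\chi_+(w)-\chi_+(\mu\lambda)}{w-\mu\lambda}
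\]
is $O(1/\lambda)$ uniformly on $\Pi$. This is clear where $|w-\mu\lambda|\ge|\mu-m|\lambda/2$, and on the remaining convex part of $\Pi$ the derivative of $\chi_+$ is exponentially small. By (\ref{eq:fc}),
\begin{equation}
\chi_+(N)f_\lambda=1\{\mu>m\}f_\lambda+o(1)\quad\text{in }L^2. \label{eq:qm}
\end{equation}

\emph{Step 3: a wave that loses frequency.} Suppose that $\{H,H'\}(y_0,\xi_0)\ne0$ at an interior point $y_0$, and let $\mu=H(y_0,\xi_0)$. Follow the Hamiltonian flow of $\sqrt{H'}$ from $(y_0,\xi_0)$ for times $t$ and $-t$. For small fixed $t\in(0,t_0]$, the values of $H$ at the two end points can be labelled so that $\mu^-<\mu<\mu^+$.

Let $f_\lambda=\alpha e^{i\sqrt\lambda\,\xi_0\cdot y}$, where $\alpha$ is smooth, has norm one and is supported in a small ball around $y_0$. For small $t$ the rays stay in the interior and form no caustics, so geometric optics (Lax, 1957 \cite{lax}) gives
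\begin{equation}
W(t)f_\lambda=v_\lambda^++v_\lambda^-+o(1),\qquad v^\pm_\lambda=\alpha^\pm e^{i\sqrt\lambda\,\phi^\pm}. \label{eq:go}
\end{equation}
Here the points $(y,\nabla\phi^\pm(y))$ with $y\in\operatorname{supp}\alpha^\pm$ are the images of $\operatorname{supp}\alpha\times\{\xi_0\}$ under the two flows. The norms $\|\alpha^\pm\|$ are bounded above and away from zero, independently of the radius of the ball. Let this radius tend to zero sufficiently slowly as $\lambda\to\infty$. Then (\ref{eq:go}) persists, and $f_\lambda$ and $v_\lambda^\pm$ are quasimodes of levels $\mu$ and $\mu^\pm$.

\emph{Step 4: contradiction.} Choose $\mu^-<m_1<m_2<\mu$, and let $\chi^{(i)}_\pm$ be the cut-offs with $m=m_i$. Put $\tilde f_\lambda=\chi^{(2)}_+(N)f_\lambda$. By (\ref{eq:qm}), $\tilde f_\lambda=f_\lambda+o(1)$. Together with (\ref{eq:go}) and (\ref{eq:qm}), this gives
\begin{equation}
\chi_-^{(1)}(N)W(t)\tilde f_\lambda=v_\lambda^-+o(1). \label{eq:low}
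\end{equation}
On the other hand, (\ref{eq:cut}) gives $\|P\tilde f_\lambda\|\le Ce^{-(hm_2-\kappa h^2)\lambda}$. By (\ref{eq:cut}) and (\ref{eq:wave}),
\begin{align*}
\|\chi_-^{(1)}(N)W(t)\tilde f_\lambda\|&\le Ce^{(hm_1+\kappa h^2)\lambda}\,\|PW(t)\tilde f_\lambda\|\\
&\le C\exp\big[\lambda\{hm_1+\kappa h^2-(1-\delta)(hm_2-\kappa h^2)\}\big].
\end{align*}
For small fixed $\kappa$ and $\delta$ this tends to zero. That contradicts (\ref{eq:low}), since $\|v_\lambda^-\|$ is bounded away from zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}

We now show that $P^*$ maps into the analytic vectors of $\G'^*$, in the sense of Nelson (1959 \cite{nelson}), and deduce the following.

\begin{lemma}\label{lem:main}
Let $\mathfrak K$ be a compact set of generators whose expressions lie in $\D$, and let $\delta\in(0,1)$. There is a constant $C$ such that, for all $\G'\in\mathfrak K$ and with $P'=e^{h\G'}$,
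\[
\|P-P'\|\le C\,\|1_A(P-P')\|^{1-\delta}.
\]
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:alg} and \ref{lem:wave}, the map $\operatorname{ad}=[\G^\dagger,\cdot\,]$ acts on the finite-dimensional space $\{D^\dagger:D\in\D\}$, whose elements preserve $\X$. Let $E=\G'^\dagger$ and $E_s=e^{s\operatorname{ad}}E$. For $q\in\X$, the derivative of $s\mapsto P^*_{t-s}E_sP_s^*q$ is zero. Therefore
\begin{equation}
P_t^*E=E_tP_t^*\quad\text{on }\X. \label{eq:move}
\end{equation}
Comparing (\ref{eq:move}) at $t=h$ with (\ref{eq:int}) shows that $E_h=E$ on $P^*C_c^\infty(A)$, and hence on $\X$. Thus $P^*E=EP^*$ on $\X$. By Lemma \ref{lem:alg}(b), $\X$ is a core for $\G'^*$. It follows that $P^*$ commutes with $\G'^*$, and so with every $P_t'^*$.

Repeated use of (\ref{eq:move}) gives, on $\X$,
\[
E^lP^*=P^*E^l=(E_hP^*_{h/l})(E_{h-h/l}P^*_{h/l})\cdots(E_{h/l}P^*_{h/l}).
\]
The $E_s$ are second order operators whose coefficients are bounded for $0\le s\le h$ and $\G'\in\mathfrak K$. Each factor therefore has norm at most $C_1l$. Since $(\G'^*)^l$ is closed and $\X$ is dense, $\|(\G'^*)^lP^*\|\le(C_1l)^l$. For $0\le s\le\tau:=\min\{h,1/(2eC_1)\}$, the series
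\[
Q(s)=\sum_{l\ge0}\frac{(-s)^l}{l!}(\G'^*)^lP^*
\]
converges and has norm at most two. Termwise differentiation shows that $P_s'^*Q(s)$ is constant, so $P^*=P_\tau'^*Q(\tau)=Q(\tau)P_\tau'^*$. Taking adjoints,
\[
P-P'=P'_\tau\{Q(\tau)^*-P'_{h-\tau}\}.
\]
The operator in braces is bounded uniformly over $\mathfrak K$. Apply Lemma \ref{lem:obs} to $\G'$ at lag $\tau$.
\end{proof}

If $p'=p$ on $A\times M$, identity (\ref{eq:comm}) for $\G'$ shows that $\res(\G')=0$. Lemma \ref{lem:main} with $\mathfrak K=\{\G'\}$ gives $P=P'$. This proves Theorem \ref{thm:id}.\qed

\section{Estimation}\label{app:est}

\subsection{Proof of Theorem \ref{thm:stab}}

We may again take $A$ to be an interior ball. Let $\varepsilon=\|p'-p\|_{L^1(A\times M)}$. Since the densities are uniformly bounded, it suffices to consider small $\varepsilon$. Fix a small $\delta_0>0$. The difference $p'-p$ is bounded in every $C^l$, uniformly over $\Theta$, so the Gagliardo--Nirenberg inequalities give
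\[
\|p'-p\|_{C^l(\bar A\times M)}\le C_l\,\varepsilon^{1-\delta_0}\quad\text{for every }l.
\]
By (\ref{eq:comm}) for $\G'$, we have $\res(\G')=(\G'_x-\G_y'^\dagger)(p-p')$. Lemma \ref{lem:alg}(c) therefore provides $\G''\in\D$ with $\|\G'-\G''\|_{C^1}\le C\varepsilon^{1-\delta_0}$. For small $\varepsilon$, $\G''$ is uniformly elliptic and lies in a bounded subset of the finite-dimensional space $\D$. It thus belongs to a fixed compact set of generators.

Let $\mathcal E'(f,u)=\int\{a'\nabla f\cdot\nabla\bar u-(b'\cdot\nabla f)\bar u\}$, and define $\mathcal E''$ likewise. Duhamel's formula gives
\[
\langle(P'-P'')f,u\rangle=\int_0^h(\mathcal E''-\mathcal E')(P_s''f,P'^*_{h-s}u)\,ds .
\]
The energy estimate $\int_0^h\|P''_sf\|_{H^1}^2ds\le C\|f\|^2$ and its analogue for $P'^*_s$ yield $\|P'-P''\|\le C\varepsilon^{1-\delta_0}$. Hence $\|1_A(P-P'')\|\le C\varepsilon^{1-\delta_0}$. By Lemma \ref{lem:main} and the triangle inequality,
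\[
\|P-P'\|\le C\varepsilon^{(1-\delta_0)^2}.
\]
As the kernels are uniformly smooth, the singular values of $P-P'$ decay faster than any power, uniformly over $\Theta$. The Hilbert--Schmidt norm $\|p-p'\|_{L^2(M\times M)}$ is therefore at most $C\|P-P'\|^{1-\delta_0}$. A last interpolation gives $\sup|p-p'|\le C\varepsilon^{(1-\delta_0)^4}$. Take $\delta_0=\delta/4$.\qed

\subsection{Proof of Theorem \ref{thm:rate}}

Fix an interval $k$ and a status $j$. As noted after Corollary \ref{cor}, this status has positive probability, and the conditional density $f_{kj}$ of $L_k$ is bounded away from zero on a ball $A_{kj}$. Given which patients have this status, their pairs $(L_k,L_{k+1})$ are independent with density $f_{kj}(x)p_{kj}(x,y)$. Their number is of order $n$ with probability tending to one. A maximiser of the likelihood exists by compactness of $\Theta$.

The transition densities of generators in $\Theta$ are bounded away from zero and bounded in $C^l(M\times M)$. The corresponding joint densities therefore have Hellinger bracketing entropy at most $C_l\eta^{-2d/l}$ at scale $\eta$. When this entropy is $O(\eta^{-\gamma})$ with $\gamma<2$, the maximum likelihood estimator has Hellinger error $O_p(n^{-1/(2+\gamma)})$ (Wong and Shen, 1995 \cite{ws}). Since $l$ is arbitrary,
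\[
\|\hat p_{kj}-p_{kj}\|_{L^1(A_{kj}\times M)}=O_p(n^{-1/2+\epsilon})\quad\text{for every }\epsilon>0 .
\]
By Theorem \ref{thm:stab}, the same holds for $\sup_{M\times M}|\hat p_{kj}-p_{kj}|$. Replacing the transition densities in (\ref{eq:g}) one interval at a time gives
\[
\sup_g\|\hat V_g-V_g\|_\infty\le\|\psi\|_\infty\operatorname{vol}(M)\sum_{k=1}^K\max_j\sup_{M\times M}|\hat p_{kj}-p_{kj}| .
\]
This proves the first claim. For fixed $g$, the sample mean of the bounded function $V_g$ differs from $\mu_r(g)$ by $O_p(n^{-1/2})$, which proves the second.\qed

\end{appendices}
\end{document}
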